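# Nearly Unbiased Positive Semidefinite Estimation of Large Sparse Covariance Matrices: When the Sample Covariance Cannot Be Beaten

Claude

*Autonomous unpublished manuscript*

***Abstract*—Non-convex penalties are used in sparse covariance estimation to remove the bias of order $\sqrt{\log d/n}$ caused by the $\ell_1$ penalty. When the $s$ nonzero entries are large enough, they give positive definite estimators with the oracle squared Frobenius error $s/n$. We show that, in the worst case, no such estimator removes this bias from every entry. Let the nonzero entries have magnitude at least $\theta$, where $\sqrt{\log d/n}\le\theta\to0$. Assume either fourth moments at most one and $s\ge d^{1+\epsilon}$, or Gaussian data with variances at most one and $s\ge nd^{1+\epsilon}$. Then every positive semidefinite estimator with bias $o(\sqrt{\log d/n})$ on the nonzero entries has worst-case risk at least $(1-o(1))d^2/n$, even if the support is known. For $s=o(d^2)$ this is the risk of the sample covariance matrix, including the constant. Under fourth moments, we also determine the smallest worst-case average bias on $m$ entries that is compatible with positive semidefiniteness and the oracle rate. It has order $\sqrt{\log(es/m)/n}$ when $2d\le s=o(d^2)$ and $C\sqrt{\log d/n}\le\theta\to0$.**

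***Index Terms*—Covariance estimation, positive definiteness, sparsity, oracle rate, bias, heavy tails, lower bounds.**

## I. Introduction

Covariance estimates are inputs to portfolio selection, beamforming and discriminant analysis, all of which need them to be positive semidefinite (PSD). The sample covariance matrix (SCM) is PSD and unbiased. With $n$ observations in dimension $d$, however, its squared Frobenius error has order $d^2/n$.

If only $s$ entries are nonzero, thresholding reduces the error to $s\log d/n$ [2], and $\ell_1$-penalized estimators achieve this while remaining positive definite [3], [4]. The $\ell_1$ penalty shifts even the large entries by about $\sqrt{\log d/n}$. Non-convex penalties were designed to avoid this shift [5]. Under a minimal signal strength condition, Wei and Zhao [6] used them to obtain a positive definite estimator with the oracle error $s/n$.

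Robust estimators for heavy-tailed data are developed in [7], [8]. Yu [1] combines the Huber loss, a log-determinant barrier and a non-convex penalty, and obtains the oracle rate under $4(1+\gamma)$ moments. This rate says that the nonzero entries have error $n^{-1/2}$ *on average*. We ask whether it can be improved to hold for each entry, or at least whether each entry can have less bias than under the $\ell_1$ penalty. Our answers apply to all PSD estimators.

- **Small bias forfeits the whole gain from sparsity.** In the two regimes stated in the abstract, a PSD estimator with bias $o(\sqrt{\log d/n})$ has worst-case risk at least $(1-o(1))d^2/n$ (Theorem 5). If the signals exceed $C\sqrt{\log d/n}$, allowing bias of order $\sqrt{\log d/n}$ lowers the risk to $O(s/n)$. So does dropping the PSD requirement (Proposition 3).
- **The oracle rate has a sharp local form.** Under fourth moments, with $s/d^2$ and the signal threshold below a constant, a PSD estimator with the oracle risk has worst-case squared error at least of order $m\log(es/m)/n$ on a set of $m$ entries (Theorem 7). One estimator attains this for all $m$, under the same signal condition as above.
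- **The obstruction also holds in probability.** For Gaussian data with $n^{1+\epsilon}\le d\le e^{\sqrt n}$ and $2d\le s\le d^2/n$, a PSD estimator with the Frobenius guarantee of [1] cannot be uniformly $\sqrt n$-consistent entry by entry (Theorem 8).

The closest earlier results concern particular operations on a matrix. Guillot and Rajaratnam [9] show that zeroing a fixed pattern always preserves positive definiteness only if the retained pattern is a disjoint union of cliques. Damase and Pascoe [10] quantify the signal lost by entrywise thresholding functions that preserve it. We allow arbitrary functions of the data. In quantum tomography, PSD estimators are known to be biased [11]. Here an unbiased PSD estimator exists, and bias becomes necessary only when one tries to improve on it.

Derumigny and Schmidt-Hieber [12] derive bias–variance lower bounds for unconstrained estimators from changes of expectation. We start from the same idea, but the PSD constraint must drive our proof, because the lower bound is false without it. We also borrow the linearization of kernel matrices [13], Rudelson's moment argument [14], and the obstruction to embedding expanders in Euclidean space [15].

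### A. Notations

We write $\|\mathbf X\|$, $\|\mathbf X\|_{\mathrm F}$ and $\|\mathbf X\|_\infty$ for the operator, Frobenius and largest-entry norms, and $\langle\mathbf X,\mathbf Y\rangle=\operatorname{tr}(\mathbf X^\top\mathbf Y)$. The matrix $\mathbf X_{\mathcal A}$ agrees with $\mathbf X$ on the index set $\mathcal A$ and vanishes elsewhere. For a random variable or vector, $\|X\|_{L_p}=(\mathbb E\|X\|^p)^{1/p}$. Constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on the quantities declared fixed.

## II. Problem Formulation

We observe i.i.d. vectors $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$ with covariance $\mathbf\Sigma^*$. Its support $\mathcal S=\{(k,l):\Sigma^*_{kl}\ne0\}$ includes the diagonal. Throughout,
$$n\ge2,\qquad d\ge3,\qquad 2d\le s\le d^2,\qquad \sqrt{\log d/n}\le\theta\le1 .$$

**Assumption 1.** *$\mathbf\Sigma^*\succ\mathbf0$, $|\mathcal S|\le s$, and $|\Sigma^*_{kl}|\ge\theta$ for all $(k,l)\in\mathcal S$.*

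We consider two classes of laws satisfying Assumption 1. In $\mathcal P$, every coordinate has central fourth moment at most one. In $\mathcal G$, the law is centered Gaussian with variances at most one. Laws in $\mathcal G$ satisfy the moment assumption of [1] for every $\gamma$.

**Definition 2.** For $\mathcal C\in\{\mathcal P,\mathcal G\}$ and an integer $m\ge1$, let
$$\operatorname{Risk}(\widehat{\mathbf\Sigma})=\sup_{\mathcal C}\mathbb E\|\widehat{\mathbf\Sigma}-\mathbf\Sigma^*\|_{\mathrm F}^2,\qquad
\operatorname{Bias}_m(\widehat{\mathbf\Sigma})=\sup_{\mathcal C}\max_{\substack{\mathcal A\subseteq\mathcal S\\|\mathcal A|\le m}}\frac1m\sum_{(k,l)\in\mathcal A}|\mathbb E\widehat\Sigma_{kl}-\Sigma^*_{kl}| .$$
The bias is infinite if one of these expectations does not exist.

Thus $\operatorname{Bias}_1$ is the largest bias of a nonzero entry. The average absolute bias over any $m$ or more entries of $\mathcal S$ is at most $\operatorname{Bias}_m$.

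The unbiased SCM $\mathbf S$ satisfies
$$\operatorname{Var}S_{kl}=\frac{\mathbb E[\bar x_k^2\bar x_l^2]-\Sigma_{kl}^{*2}}{n}+\frac{\Sigma^*_{kk}\Sigma^*_{ll}+\Sigma_{kl}^{*2}}{n(n-1)},\qquad \bar{\mathbf x}=\mathbf x_1-\mathbb E\mathbf x_1 .$$
Hence, on both classes,
$$\operatorname{Risk}(\mathbf S)\le(d^2+s)/(n-1).\tag{1}$$

## III. Algorithm

The following estimator will show that our lower bounds are sharp. It is assembled from clipped products of differences [8], intersections of confidence intervals [16], and a projection onto the PSD cone. The projection uses an Orlicz norm in place of the largest-entry norm used in [7].

### A. A thresholded pilot

Put $n'=\lfloor n/2\rfloor$ and $\mathbf y_r=\mathbf x_{2r}-\mathbf x_{2r-1}$ for $r\le n'$. Fix $(k,l)$. For $t=1,\dots,n'$, clip the products $y_{rk}y_{rl}/2$ at $\pm2\sqrt{n'/t}$ and average them. Let $I_t$ be the closed interval of radius $6\sqrt{t/n'}$ around this average. Define $Y_{kl}$ as the midpoint of $I_t\cap\dots\cap I_{n'}$, for the least $t$ that makes this intersection nonempty.

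Set $\sigma=72/\sqrt n$ and $\lambda=4\sigma\sqrt{\log d}$, and let
$$\widehat{\mathcal S}=\{(k,l):k=l\text{ or }|Y_{kl}|\ge\lambda\},\qquad \mathbf Y^\circ=\mathbf Y_{\widehat{\mathcal S}} .$$

### B. Restoring positive definiteness

For a nonempty index set $\mathcal T$, define
$$\|\mathbf Z\|_{\mathcal T}=\inf\Big\{t>0:\frac1{|\mathcal T|}\sum_{(k,l)\in\mathcal T}e^{Z_{kl}^2/t^2}\le e\Big\}.$$
Let $\check{\mathbf\Sigma}$ be the solution of least Frobenius norm of the convex problem
$$\min\big\{\|\mathbf\Sigma-\mathbf Y^\circ\|_{\widehat{\mathcal S}}:\ \mathbf\Sigma\succeq\mathbf0,\ \mathbf\Sigma=\mathbf\Sigma_{\widehat{\mathcal S}}\big\}.\tag{2}$$
The estimator is $\widetilde{\mathbf\Sigma}=\check{\mathbf\Sigma}+\sigma\mathbf I\succ\mathbf0$.

## IV. Theoretical Results

We begin with what can be attained.

**Proposition 3.** *Suppose $\theta\ge2\lambda$. For every law in $\mathcal P\cup\mathcal G$ and every $1\le m\le s$,*
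$$\mathbb E\max_{|\mathcal A|\le m}\|(\widetilde{\mathbf\Sigma}-\mathbf\Sigma^*)_{\mathcal A}\|_{\mathrm F}^2\lesssim\frac{m\log(es/m)}n,\qquad \mathbb E\|\widetilde{\mathbf\Sigma}-\mathbf\Sigma^*\|_{\mathrm F}^2\lesssim\frac sn .$$
*The pilot, which need not be PSD, satisfies*
$$\max_{k,l}\mathbb E(Y^\circ_{kl}-\Sigma^*_{kl})^2\lesssim\frac1n,\qquad \mathbb E\|\mathbf Y^\circ-\mathbf\Sigma^*\|_{\mathrm F}^2\lesssim\frac sn .$$

Consider three properties: being PSD, having the oracle risk, and having error $O(n^{-1/2})$ in each entry. Any two of them are achieved by one of $\mathbf S$, $\mathbf Y^\circ$ and $\widetilde{\mathbf\Sigma}$. The next proposition is the main step in showing that the three conflict. It concerns a model with $R$ groups of $H$ latent variables, each of which drives $w$ coordinates.

**Proposition 4.** *Fix $\epsilon\in(0,1)$. Let $R\ge4$ be a perfect square, $H\ge1$ an integer, $w\ge2$ an even integer, and $D=RH$. Suppose*
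$$Dw\le d,\qquad 18RH^2w^2\le s .$$
*Suppose also that $H\ge D^\epsilon$ if $\mathcal C=\mathcal P$, and that $H\ge nD^\epsilon$ if $\mathcal C=\mathcal G$. If a PSD estimator satisfies $\operatorname{Bias}_m(\widehat{\mathbf\Sigma})\le\delta\sqrt{\log D/n}$ for some $m\le w^2$, then*
$$\operatorname{Risk}(\widehat{\mathbf\Sigma})\ge\big\{1-C(\delta+\theta+D^{-\epsilon/8})\big\}\frac{(Dw)^2}{n}.$$

The proof has three parts. First, averaged over a large block, a PSD estimator responds almost linearly to a small change in one entry. Second, the slopes of these responses form a PSD matrix, and small bias makes them close to one on the support. Third, if the support is built on an expander, the slopes must also be close to one on most of the zero blocks. The estimator therefore reproduces the sampling noise of the SCM on entries that it knows to be zero.

**Theorem 5.** *Fix $\epsilon\in(0,1)$. Suppose that $\mathcal C=\mathcal P$ and $s\ge d^{1+\epsilon}$, or that $\mathcal C=\mathcal G$ and $s\ge nd^{1+\epsilon}$. Every PSD estimator with $\operatorname{Bias}_1(\widehat{\mathbf\Sigma})\le\delta\sqrt{\log d/n}$ satisfies*
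$$\operatorname{Risk}(\widehat{\mathbf\Sigma})\ge\big\{1-C(\delta+\theta+d^{-c})\big\}\frac{d^2}{n}.$$

*Remark 6.* Let $r(\beta)$ be the infimum of the risk over PSD estimators with $\operatorname{Bias}_1\le\beta$. In the setting of Theorem 5, let $d\to\infty$, $s=o(d^2)$ and $2\lambda\le\theta\to0$. Together with (1) and Proposition 3, the theorem gives
$$r(\beta)=\begin{cases}(1+o(1))\,d^2/n,&\beta=o(\sqrt{\log d/n}),\\[2pt] O(s/n),&\beta\ge C\sqrt{\log d/n}.\end{cases}$$
So the SCM is asymptotically minimax among nearly unbiased PSD estimators. Weak signals are not the cause: the lower bound remains of order $d^2/n$ when $\theta$ is a small constant.

The next result determines how many entries must carry how much bias.

**Theorem 7.** *Fix $\kappa\ge1$ and $\epsilon\in(0,1)$. There is $c>0$ such that, if $s\le cd^2$ and $\theta\le c$, every PSD estimator with $\operatorname{Risk}(\widehat{\mathbf\Sigma})\le\kappa s/n$ satisfies*
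$$\operatorname{Bias}_m(\widehat{\mathbf\Sigma})\ge c\sqrt{\frac{\log(es/m)}n}.$$
*This holds for all $1\le m\le s$ when $\mathcal C=\mathcal P$, and for all $1\le m\le s/n^{2+\epsilon}$ when $\mathcal C=\mathcal G$.*

The worst-case mean squared error on $m$ entries is at least $m\operatorname{Bias}_m^2$. Hence Theorem 7 matches Proposition 3, for both bias and error, when $\theta\ge2\lambda$ and $\kappa$ is large enough.

The guarantee in [1, Theorem 13] is stated in probability. Our last result applies to it directly, and it allows $s=2d$.

**Theorem 8.** *Fix $\epsilon>0$ and $A\ge1$. Let $n$ be sufficiently large, and suppose*
$$n^{1+\epsilon}\le d\le e^{\sqrt n},\qquad s\le d^2/n,\qquad \theta=A\sqrt{\log d/n}.$$
*For every PSD estimator and every $\kappa\ge1$, there are a law in $\mathcal G$ with $\mathbf\Sigma^*\succeq\mathbf I/4$ and a set $Q$ of four coordinates, with $Q\times Q\subseteq\mathcal S$, such that*
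$$\Pr\Big\{\|\widehat{\mathbf\Sigma}-\mathbf\Sigma^*\|_{\mathrm F}^2\le\frac{\kappa s}n,\ \ \|(\widehat{\mathbf\Sigma}-\mathbf\Sigma^*)_{Q\times Q}\|_\infty\le c\sqrt{\frac{\log d}n}\Big\}\le C\Big(\frac\kappa{\log d}\Big)^{1/4}.$$
*Here $c$ and $C$ do not depend on $\kappa$.*

Suppose a PSD estimator has squared Frobenius error $o_P(s\log d/n)$ uniformly over these laws, as [1] asserts for its estimator. Then, under some sequence of these laws, its largest error on a fixed $4\times4$ block of nonzero entries exceeds $c\sqrt{\log d/n}$ with probability tending to one.

*Remark 9.* Within each lower-bound construction, all laws share one support. The bounds therefore hold when the support is known. They are worst-case over supports: for a known support consisting of disjoint full blocks, $\mathbf S_{\mathcal S}$ has all three properties. Our constructions do not have uniformly bounded largest eigenvalue. Under a uniform bound on $4(1+\gamma)$ moments, it is the statements for $\mathcal G$ that apply.

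## V. Conclusions

Non-convex penalties remove the logarithm from the average error of a positive definite sparse covariance estimator. In the regimes above, no method removes it from every entry. Under the conditions of Theorem 5, requiring bias of smaller order raises the worst-case risk to that of the SCM. For Gaussian data, we have not settled the case $d\le n^{1+o(1)}$, or the dependence on $m$ beyond the range in Theorem 7.

## Appendix A: Proofs of Statistical Theory

We first state two published facts, describe the laws used in the lower bounds, and prove three lemmas.

*Expanders* [17, Theorem 8.2]. For every perfect square $R\ge4$, there is an 8-regular multigraph on $R$ vertices whose adjacency matrix has second largest eigenvalue at most $5\sqrt2$.

*Noncommutative Khintchine inequality* [18]. For symmetric matrices $\mathbf B_i$, independent uniform signs $\varepsilon_i$ and even $p$,
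$$\mathbb E\operatorname{tr}\Big(\sum_i\varepsilon_i\mathbf B_i\Big)^p\le p^{p/2}\operatorname{tr}\Big(\sum_i\mathbf B_i^2\Big)^{p/2}.$$

*The laws.* Latent indices are divided into groups $V_a$ of size $H$. For $i\in V_a$ and $u=1,\dots,w$, with $w$ even, one observation has coordinates
$$x_{iu}=f_a+(-1)^u\sqrt{\alpha n/\nu}\;\zeta g_i+z_{iu}.\tag{3}$$
Here $1\le\nu\le n$ and $\alpha,\omega>0$, and the following ingredients are independent:

- $(f_a)\sim N(\mathbf0,\mathbf\Phi)$;
- the $z_{iu}$ are i.i.d. $N(0,\omega)$;
- $\zeta\sim\operatorname{Bernoulli}(\nu/n)$;
- the $g_i$ are standard normal in the *Gaussian model*, where $\nu=n$, and uniform signs in the *sign model*.

Any remaining coordinates are independent $N(0,1/2)$. Under $P_0$ the $g_i$ are independent. Under $P_{ij}$, the only change is that the pair $(g_i,g_j)$ has correlation $\mu>0$; in the Gaussian model the pair is jointly normal. Denote the covariance matrices by $\mathbf\Sigma^0$ and $\mathbf\Sigma^{ij}$.

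Define $\mathbf T$ by $(\mathbf T\mathbf x)_i=w^{-1}\sum_u(-1)^ux_{iu}$. It cancels the $f_a$, and $\mathbf T\mathbf T^\top=\mathbf I/w$. Thus
$$\begin{gathered}\mathbf T\mathbf\Sigma^0\mathbf T^\top=(\alpha+\omega/w)\mathbf I,\qquad \mathbf T(\mathbf\Sigma^{ij}-\mathbf\Sigma^0)\mathbf T^\top=\alpha\mu(\mathbf e_i\mathbf e_j^\top+\mathbf e_j\mathbf e_i^\top),\\ \|\mathbf T\mathbf\Delta\mathbf T^\top\|_{\mathrm F}\le\|\mathbf\Delta\|_{\mathrm F}/w .\end{gathered}\tag{4}$$
Each entry of $\mathbf T\mathbf\Delta\mathbf T^\top$ is a signed average of $w^2$ entries of $\mathbf\Delta$.

In a sample of size $n$, let $N$ count the observations with $\zeta=1$. Let $\mathbf g_i\in\mathbb R^N$ collect the values of $g_i$ in those observations. The data are a function of the $\mathbf g_i$ and the other latent variables. On this latent space, the likelihood ratio of $P_{ij}$ to $P_0$ is
$$L_{ij}=\sum_{\mathbf k}\mu^{|\mathbf k|}h_{\mathbf k}(\mathbf g_i)h_{\mathbf k}(\mathbf g_j)=1+\mu G_{ij}+\psi(\mathbf g_i,\mathbf g_j),\qquad G_{ij}=\mathbf g_i^\top\mathbf g_j.\tag{5}$$
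In the Gaussian model this is Mehler's formula, with orthonormal Hermite polynomials $h_{\mathbf k}$. In the sign model it is the expansion of $\prod_t(1+\mu g_{it}g_{jt})$ in multilinear monomials. The function $\psi$ collects the terms of degree $|\mathbf k|\ge2$. In the lower-bound proofs, $\mathbb E$ refers to $P_0$.

**Lemma 10.** *Let $\ell=\nu\mu^2$. If $q\ge2$ and $q\mu\le1/2$, then*
$$\|L_{ij}\|_{L_q}\le e^{q\ell},\qquad \|\psi(\mathbf g_i,\mathbf g_j)\|_{L_q}\le4e^{q\ell}.$$

*Proof:* For one observation with $\zeta=1$, the $q$-th moment of the Gaussian likelihood ratio is
$$(1-\mu^2)^{-(q-1)/2}\{1-(q-1)^2\mu^2\}^{-1/2}\le(1-q^2\mu^2)^{-1/2}.$$
For signs it is at most $\cosh(q\mu)$. These two upper bounds are also the respective values of $\mathbb Ee^{\pm q\mu g_ig_j}$, and both are at most $1+q^2\mu^2$. Hence $\mathbb EL_{ij}^q$ and $\mathbb Ee^{\pm q\mu G_{ij}}$ are at most $\mathbb E(1+q^2\mu^2)^N\le e^{q^2\ell}$. The second claim follows from (5) and $|x|^q\le e^{qx}+e^{-qx}$. ∎

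**Lemma 11.** *Let $\mathbf u_1,\dots,\mathbf u_H$ be i.i.d. in a separable Hilbert space, let $p$ be even, and suppose $\|\mathbf u_1\|_{L_{2p}}<\infty$. Put $\mathbf A=\sum_i\mathbf u_i\otimes\mathbf u_i$. Then*
$$\big\|(\|\mathbf A\|^{1/2}-\|\mathbb E\mathbf A\|^{1/2})_+\big\|_{L_p}\le4\sqrt p\,H^{3/(2p)}\|\mathbf u_1\|_{L_{2p}} .$$

*Proof:* We follow the argument of [14]. Write $a=\|\mathbb E\mathbf A\|$, $Z=\|\mathbf A-\mathbb E\mathbf A\|$ and $z=\|Z\|_{L_p}$. We may assume $z>0$. Symmetrize, and apply the Khintchine inequality on the span of the $\mathbf u_i$, which has dimension at most $H$. This gives
$$z^p\le2^pp^{p/2}H\,\mathbb E\big[\max_i\|\mathbf u_i\|^p\|\mathbf A\|^{p/2}\big].$$
By Cauchy–Schwarz, $z\le b\sqrt{a+z}$, where $b=2\sqrt pH^{3/(2p)}\|\mathbf u_1\|_{L_{2p}}$.

Let $\varphi(x)=\sqrt{a+x}-\sqrt a$. Then $\varphi(z)\le z/\sqrt{a+z}\le b$. Since $\varphi$ is increasing and concave with $\varphi(0)=0$, we have $\varphi(Z)\le\varphi(z)(1+Z/z)$. Thus $\|\varphi(Z)\|_{L_p}\le2b$. Finally, $\|\mathbf A\|^{1/2}\le\sqrt a+\varphi(Z)$. ∎

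**Lemma 12.** *Fix an even $p\ge4$, and suppose $4p\mu\le1$ and $\nu\le H$. For $a\ne b$, let $\mathbf\Psi_{ab}=(\psi(\mathbf g_i,\mathbf g_j))_{i\in V_a,j\in V_b}$ and $\mathbf G_{aa}=(G_{ij})_{i,j\in V_a}$. There are random variables $W,W'\ge0$ such that*
$$\begin{aligned}\|\mathbf\Psi_{ab}\|/H&\le\mu^2+W,&\|W\|_{L_p}&\le CH^{3/(2p)-1/2}e^{2p\ell},\\ \|\mathbf G_{aa}\|/H&\le1+W',&\|W'\|_{L_{p/2}}&\le CH^{3/p}\sqrt{\nu/H}.\end{aligned}$$

*Proof:* We apply Lemma 11 conditionally three times, and each time remove the conditioning by Jensen's inequality.

Given $N$ and $(\mathbf g_j)_{j\in V_b}$, the rows of $\mathbf\Psi_{ab}$ are i.i.d. Their second moment matrix $\mathbf K$ is the Gram matrix of the functions $\psi_j=\psi(\cdot,\mathbf g_j)$ in $L_2$. By Lemma 10 and Minkowski's inequality, a row has $L_{2p}$ norm at most $4\sqrt He^{2p\ell}$. Hence
$$\|\mathbf\Psi_{ab}\|\le\sqrt{H\|\mathbf K\|}+W_1,\qquad \|W_1\|_{L_p}\le CH^{3/(2p)+1/2}e^{2p\ell}.$$

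Next, $\|\mathbf K\|=\|\sum_j\psi_j\otimes\psi_j\|$. By (5), the operator $\mathbb E[\psi_j\otimes\psi_j\mid N]$ is diagonal in the basis $(h_{\mathbf k})$, with nonzero eigenvalues $\mu^{2|\mathbf k|}\le\mu^4$. By Jensen's inequality and Lemma 10, the random vector $\psi_j$ has $L_{2p}$ norm at most $4e^{2p\ell}$. Therefore
$$\|\mathbf K\|^{1/2}\le\sqrt H\mu^2+W_2,\qquad \|W_2\|_{L_p}\le CH^{3/(2p)}e^{2p\ell}.$$
Take $W=W_1/H+W_2/\sqrt H$.

Finally, $\mathbb E[\mathbf g_i\mathbf g_i^\top\mid N]=\mathbf I$. Also $\|\mathbf g_i\|_{L_{2p}}\le C\sqrt\nu$, because $\|\mathbf g_i\|^2$ is chi-squared or binomial with mean $\nu\ge1$. So $\|\mathbf G_{aa}\|^{1/2}\le\sqrt H+W_3$ with $\|W_3\|_{L_p}\le CH^{3/(2p)}\sqrt\nu$. Take $W'=2W_3/\sqrt H+W_3^2/H$. ∎

### A. Proof of Proposition 3

*Proof:* Put $\mathbf Z=\mathbf Y-\mathbf\Sigma^*$.

*Step 1: the pilot.* On both classes $\mathbb Ey_{rk}^4\le12$. So $y_{rk}y_{rl}/2$ has mean $\Sigma^*_{kl}$ and second moment at most $4$. Since $(|x|-b)_+\le x^2/(4b)$, clipping changes its mean by at most $\frac12\sqrt{t/n'}$. Bernstein's inequality then gives $\Pr(\Sigma^*_{kl}\notin I_t)\le2e^{-t}$. The interval $I_{n'}$ always contains $\Sigma^*_{kl}$.

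If $I_t,\dots,I_{n'}$ all contain $\Sigma^*_{kl}$, then $Y_{kl}\in I_t$. Hence $X=n'Z_{kl}^2/144$ satisfies $\Pr(X>t)\le4e^{-t}$ for all integers $t\ge0$. Integration gives $\mathbb Ee^{X/12}\le1+4e/11\le2$. As $n'\ge n/3$,
$$\mathbb Ee^{Z_{kl}^2/\sigma^2}\le2,\qquad \sum_{k,l}\mathbb E\big[Z_{kl}^2\mathbb 1\{|Z_{kl}|\ge\lambda\}\big]\le2\sigma^2d^{-6}.\tag{6}$$
The second bound uses $x\mathbb 1\{x\ge y\}\le e^{x-y/2}$ for $x,y\ge0$.

If an entry of $\mathcal S$ is discarded, then $|Y_{kl}|<\lambda\le|\Sigma^*_{kl}|/2$. Thus $|Y^\circ_{kl}-\Sigma^*_{kl}|\le2|Z_{kl}|$ for every entry. Outside $\mathcal S$, the error equals $|Z_{kl}|\mathbb 1\{|Z_{kl}|\ge\lambda\}$. Both claims about $\mathbf Y^\circ$ now follow from (6).

*Step 2: the norm.* For nonempty $\mathcal A\subseteq\mathcal T$, Jensen's inequality gives
$$\|\mathbf\Delta_{\mathcal A}\|_{\mathrm F}^2\le\|\mathbf\Delta\|_{\mathcal T}^2\,|\mathcal A|\log(e|\mathcal T|/|\mathcal A|).\tag{7}$$
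Let $V$ be the average of $e^{Z_{kl}^2/\sigma^2}$ over $\mathcal S$, and put $u=1+\log V\ge1$. The average of $e^{Z_{kl}^2/(u\sigma^2)}$ is at most $V^{1/u}\le e$. Therefore $\mathbb E\|\mathbf Z\|_{\mathcal S}^2\le\sigma^2\mathbb Eu\le2\sigma^2$.

*Step 3: the projection.* On the event $\|\mathbf Z\|_\infty<\lambda$, we have $\widehat{\mathcal S}=\mathcal S$, so $\mathbf\Sigma^*$ is feasible in (2). The error $\check{\mathbf\Sigma}-\mathbf\Sigma^*$ is then supported on $\mathcal S$, and $\|\check{\mathbf\Sigma}-\mathbf\Sigma^*\|_{\mathcal S}\le2\|\mathbf Z\|_{\mathcal S}$. The function $x\log(es/x)$ increases on $[1,s]$. By (7), this event contributes at most $8\sigma^2m\log(es/m)$ to the first expectation for $\check{\mathbf\Sigma}$, and at most $8\sigma^2s$ to the second.

On the complement, $\mathbf Y^\circ+2d\|\mathbf Z\|_\infty\mathbf I$ is feasible. Since $\|\cdot\|_{\mathcal T}\le\|\cdot\|_\infty$, (7) yields $\|\check{\mathbf\Sigma}-\mathbf\Sigma^*\|_{\mathrm F}\le4d^2\|\mathbf Z\|_\infty$. By (6), this event contributes at most $32\sigma^2d^{-2}$.

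The added matrix $\sigma\mathbf I$ has squared norm at most $\sigma^2\min(m,d)$ on any $m$ entries, which completes the proof. ∎

### B. Proof of Proposition 4

*Proof:* Put $\eta=\delta+\theta+D^{-\epsilon/8}$. We may assume that $\eta$ is below a small constant depending on $\epsilon$, since otherwise the claim is empty for large $C$.

*Step 1: the laws.* Let $p$ be the least even integer that is at least $64/\epsilon$. For $\mathcal G$, use the Gaussian model. For $\mathcal P$, use the sign model with $\nu=\min(n,D^{\epsilon/2})$. Set
$$\ell=\frac{\log D}{p^2},\quad \mu=\sqrt{\frac\ell\nu},\quad \varsigma=1-57\theta,\quad \alpha=\varsigma\sqrt{\frac\nu n},\quad \omega=\alpha\theta .$$
Then $\ell\ge1$, $\varsigma\ge1/2$, $\mu\le C\eta$ and $4p\mu\le1$. Moreover, $\alpha\mu\le\theta$ and
$$D^{8/p}\sqrt{\nu/H}\le D^{-\epsilon/8}\le\eta.\tag{8}$$

Index the groups by the vertices of the expander. Write $a\sim b$ if $a$ and $b$ are distinct and adjacent. Choose $\phi\in\{16\theta,18\theta\}$ with $|\phi-\alpha|\ge\theta$. Let $\Phi_{aa}=\phi$, let $\Phi_{ab}=2\theta$ for $a\sim b$, and let all other entries vanish. This matrix is PSD by diagonal dominance. We use $P_0$ and the laws $P_{ij}$ with $i\in V_a$, $j\in V_b$ and $a\sim b$.

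These laws satisfy Assumption 1 with a common support:

- All covariance matrices are at least $\omega\mathbf I$.
- Within a group, the entries are $\phi$, $\phi\pm\alpha$ or $\phi+\alpha+\omega$.
- Between adjacent groups, the entries are at least $2\theta-\alpha\mu\ge\theta$.
- All other off-diagonal entries vanish, so $|\mathcal S|\le9RH^2w^2+d\le s$.

The variance of $f_a+z_{iu}$ is $v=\phi+\omega\le19\theta$. In the Gaussian model, $\mathbb Ex_{iu}^2=\varsigma+v\le1$. In the sign model,
$$\mathbb Ex_{iu}^4=\varsigma^2+6\alpha v+3v^2\le(\varsigma+3v)^2\le1 .$$
Thus the laws belong to $\mathcal C$.

*Step 2: reduction.* Define
$$\mathbf M=\alpha^{-1}\mathbf T\widehat{\mathbf\Sigma}\mathbf T^\top\succeq\mathbf0,\qquad \mathbf M^0=(1+\theta/w)\mathbf I,\qquad \rho^2=\mathbb E\|\mathbf M-\mathbf M^0\|_{\mathrm F}^2 .$$
By (4), $\operatorname{Risk}(\widehat{\mathbf\Sigma})\ge w^2\varsigma^2(\nu/n)\rho^2$. It therefore suffices to prove
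$$\rho^2\ge(1-C\eta)D^2/\nu.\tag{9}$$
In doing so we may assume $\rho\le D$.

Consider an entry of $\mathbf M$ on the diagonal or between adjacent groups. It is $\alpha^{-1}$ times a signed average of $w^2\ge m$ entries of $\widehat{\mathbf\Sigma}$ indexed by $\mathcal S$. Under each of our laws, its absolute bias is thus at most $\alpha^{-1}\delta\sqrt{\log D/n}\le2p\delta\mu$. Write $\mathbf M_{ab}$ for the blocks of $\mathbf M$, and put $\tau_a=\operatorname{tr}\mathbf M_{aa}/H$. We obtain
$$\mathbb E\tau_a\le1+\eta\le2,\qquad \mathbb E[(L_{ij}-1)M_{ij}]\ge\mu(1-4p\delta)\tag{10}$$
for $i\in V_a$, $j\in V_b$ and $a\sim b$.

Also $\|\tau_a\|_{L_2}\le2+\rho\le3D$. For any $X\ge0$, Hölder's inequality gives
$$\mathbb E[X\tau_a]\le\|X\|_{L_{p/2}}\|\tau_a\|_{L_1}^{1-4/p}\|\tau_a\|_{L_2}^{4/p}\le3D^{4/p}\|X\|_{L_{p/2}}.\tag{11}$$

*Step 3: the slopes.* For all groups $a,b$, define
$$\Gamma_{ab}=\frac1{H^2}\sum_{i\in V_a,\,j\in V_b}\mathbb E[G_{ij}M_{ij}].$$
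The entrywise product of $\mathbf G$ and $\mathbf M$ is PSD by the Schur product theorem. Hence $\mathbf\Gamma\succeq\mathbf0$. Lemma 12, together with (8), (10) and (11), gives
$$\Gamma_{aa}\le\mathbb E[(1+W')\tau_a]\le1+C\eta.\tag{12}$$

Let $a\sim b$. Since $\mathbf M\succeq\mathbf0$,
$$|\langle\mathbf\Psi_{ab},\mathbf M_{ab}\rangle|\le\|\mathbf\Psi_{ab}\|\sqrt{\operatorname{tr}\mathbf M_{aa}\operatorname{tr}\mathbf M_{bb}}\le H\|\mathbf\Psi_{ab}\|\frac{\tau_a+\tau_b}2 .$$
Now use Lemma 12, (11) and $e^{2p\ell}=D^{2/p}$, followed by $\mu\ge\nu^{-1/2}$ and (8):
$$H^{-2}\mathbb E|\langle\mathbf\Psi_{ab},\mathbf M_{ab}\rangle|\le2\mu^2+CD^{8/p}H^{-1/2}\le C\eta\mu .$$
Average the second inequality in (10) over $V_a\times V_b$, insert (5), and divide by $\mu$. This yields
$$\Gamma_{ab}\ge1-C\eta\qquad(a\sim b).\tag{13}$$

*Step 4: expansion.* Write $\Gamma_{ab}=\mathbf v_a^\top\mathbf v_b$, and let $\bar{\mathbf v}$ be the mean of the $\mathbf v_a$. By (12) and (13), $\|\mathbf v_a-\mathbf v_b\|^2\le C\eta$ whenever $a\sim b$. The graph is connected, so every $a$ has such a neighbor $b$. Hence
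$$\|\mathbf v_a\|^2\ge2\Gamma_{ab}-\Gamma_{bb}\ge1-C\eta .$$
If $(A_{ab})$ is the adjacency matrix, its spectral gap gives
$$(8-5\sqrt2)\sum_a\|\mathbf v_a-\bar{\mathbf v}\|^2\le\frac12\sum_{a,b}A_{ab}\|\mathbf v_a-\mathbf v_b\|^2\le CR\eta .$$
Consequently,
$$\frac{\mathbb E\langle\mathbf G,\mathbf M\rangle}{D^2}=\|\bar{\mathbf v}\|^2=\frac1R\sum_a\big(\|\mathbf v_a\|^2-\|\mathbf v_a-\bar{\mathbf v}\|^2\big)\ge1-C\eta.\tag{14}$$

*Step 5: the risk.* We have $\mathbb EG_{ij}^2=\nu$ for $i\ne j$, $\mathbb EG_{ii}=\nu$, and $\mathbb EG_{ii}^2\le3\nu^2$. By Cauchy–Schwarz,
$$\mathbb E\langle\mathbf G,\mathbf M\rangle\le\mathbb E\langle\mathbf G,\mathbf M^0\rangle+\rho\,(\mathbb E\|\mathbf G\|_{\mathrm F}^2)^{1/2}\le2D\nu+\rho D\sqrt{\nu(1+3\nu/D)} .$$
Since $\nu/D\le\eta$, comparison with (14) proves (9). ∎

### C. Proof of Theorem 5

*Proof:* We may assume that $d$ is large. Take $w=2$ and $m=1$. Let $R$ be the least perfect square that is at least $18d^2/s$, so that $R\le72d^2/s$. Put $H=\lfloor d/(2R)\rfloor$. Then
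$$Dw\le d,\qquad 18RH^2w^2\le18d^2/R\le s,\qquad H\ge s/(144d)-1 .$$
Thus $H\ge d^{\epsilon/2}$ for $\mathcal P$, and $H\ge nd^{\epsilon/2}$ for $\mathcal G$. Moreover, $Dw\ge(1-1/H)d$ and $\log D\ge\frac12\log d$. Apply Proposition 4 with $\epsilon/2$ and $\sqrt2\,\delta$ in place of $\epsilon$ and $\delta$. ∎

### D. Proof of Theorem 7

*Proof:* Suppose first that $s/m\ge C_1$, where $C_1$ is a large constant depending on $\kappa$ and $\epsilon$. Let $R$ be the least perfect square that is at least $200\kappa$. Let $w$ be the least even integer that is at least $\sqrt m$, so that $m\le w^2\le4m$. Put
$$H=\Big\lfloor\sqrt{s/(18Rw^2)}\Big\rfloor .$$
Then $D\asymp H\asymp\sqrt{s/m}$. For small enough $c$,
$$2\kappa s<Rs/72\le(Dw)^2\le Rs/18\le d^2 .$$
For large $C_1$ we have $H\ge D^{\epsilon/4}$. If $s/m\ge n^{2+\epsilon}$, then $H/n\gtrsim D^{\epsilon/(2+\epsilon)}$, so also $H\ge nD^{\epsilon/4}$.

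Apply Proposition 4 with $\epsilon/4$. Choose the constants $\delta$, $c$ and $1/C_1$ so small that its factor in braces is at least $1/2$. Then $\operatorname{Bias}_m\le\delta\sqrt{\log D/n}$ would imply a risk above $\kappa s/n$. Since $\log D\asymp\log(es/m)$, the claim follows.

For $\mathcal G$, the condition $s/m\ge C_1$ is automatic for small $c$, because $s/m\ge n^2$ and $n\ge\theta^{-2}\ge c^{-2}$.

For $\mathcal P$ and $s/m<C_1$, put $m'=\lfloor s/C_1\rfloor$. The inequalities $2d\le s\le cd^2$ force $s\ge4/c$, so $m'\ge1$ for small $c$. By Definition 2,
$$\operatorname{Bias}_m\ge(m'/m)\operatorname{Bias}_{m'}\gtrsim n^{-1/2}.$$
This is the claim in the remaining range. ∎

### E. Proof of Theorem 8

*Proof:* *Step 1: the laws.* Use the Gaussian model (3) with $w=2$, $\alpha=\omega=1/4$ and groups $V_0,\dots,V_R$, where
$$R=\lfloor(4\theta)^{-2}\rfloor,\qquad H=\big\lfloor\sqrt{s/(32R)}\big\rfloor .$$
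Let $f_1,\dots,f_R$ be i.i.d. $N(0,1/2)$, and let $f_0=R^{-1/2}\sum_{a\ge1}f_a$. Put
$$J=V_1\cup\dots\cup V_R,\qquad D=|J|=RH,\qquad \ell=\tfrac1{16}\log(D/n),\qquad \mu=\sqrt{\ell/n}.$$
For large $n$ we have $R\asymp n/\log d$, $R\le n$, $H\ge1$ and $D^2\asymp Rs$. The model uses $2(R+1)H\le\sqrt{Rs/2}\le d$ coordinates. Since $(D/n)^2\gtrsim d/(n\log d)$, we have $\ell\asymp\log d$. Also $\mu\le\theta$ and $n\mu^4\le1$.

Consider the laws $P_{ij}$ with $i\in V_0$ and $j\in J$. They have variances at most one, covariance at least $\mathbf I/4$, and a common support of size at most $4(3R+1)H^2+d\le s$. Entries within a group are at least $1/4$. Entries between $V_0$ and $J$ are at least $1/(2\sqrt R)-\mu/4\ge\theta$. So these laws belong to $\mathcal G$.

*Step 2: reduction.* Let $\mathbf M=\frac83\mathbf T\widehat{\mathbf\Sigma}\mathbf T^\top$, let $\mathbf M_J$ be its principal submatrix on $J$, and put $\rho=\frac43\sqrt{\kappa s/n}$. Under $P_{ij}$, take $Q$ to be the four coordinates attached to $i$ and $j$. Choose $c$ with $c\sqrt{\log d/n}\le\mu/8$. By (4), the event in the theorem implies
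$$\mathcal E_{ij}=\{M_{ij}\ge\mu/3,\ \ M_{ii}\le2,\ \ \|\mathbf M_J-\mathbf I\|_{\mathrm F}\le\rho\}.$$
Define the $H\times D$ matrices $\mathbf L=(L_{ij})$ and $\mathbf U=(L_{ij}\mathbb 1_{\mathcal E_{ij}})$. It suffices to bound
$$\bar p=\frac1{HD}\sum_{i,j}P_{ij}(\mathcal E_{ij})=\frac1{HD}\sum_{i,j}\mathbb EU_{ij}.$$

*Step 3: positive semidefiniteness.* Let $\mathbf u_i$ be row $i$ of $\mathbf U$. It vanishes if $M_{ii}>2$. Hence Cauchy–Schwarz for the form $\mathbf M$ gives
$$\frac\mu3\sum_jU_{ij}\le\sum_jU_{ij}M_{ij}\le\big(2\,\mathbf u_i^\top\mathbf M_J\mathbf u_i\big)^{1/2}.$$
Average over $i$, take expectations, and apply Jensen's inequality. Since $0\le U_{ij}\le L_{ij}$, and $\mathbf U=\mathbf0$ unless $\|\mathbf M_J-\mathbf I\|_{\mathrm F}\le\rho$, we obtain
$$(\mu\bar pD/3)^2\le2D\,\mathbb EL_{ij}^2+2\rho\,\mathbb E\|\mathbf L^\top\mathbf L/H\|_{\mathrm F}.\tag{15}$$

*Step 4: moments.* Lemma 10 gives $\mathbb EL_{ij}^4\le e^{16\ell}=D/n$. For $j\ne l$, the products $L_{ij}L_{il}$, $i\in V_0$, are i.i.d. given $\mathbf g_j$ and $\mathbf g_l$. By (5), their conditional mean is $\sum_{\mathbf k}\mu^{2|\mathbf k|}h_{\mathbf k}(\mathbf g_j)h_{\mathbf k}(\mathbf g_l)$. This mean has second moment $(1-\mu^4)^{-n}\le4$. Adding the conditional variances and the diagonal terms, we get
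$$\mathbb E\|\mathbf L^\top\mathbf L/H\|_{\mathrm F}^2\le D^2\Big(4+\frac{D}{nH}\Big)+\frac{D^2}n\le6D^2 .$$
Insert this bound into (15), together with $\mathbb EL_{ij}^2\le\sqrt{D/n}$ and $\rho/D\lesssim\sqrt{\kappa/(Rn)}$. The result is
$$\bar p^{\,2}\lesssim\frac1\ell\Big(\sqrt{\frac nD}+\sqrt{\frac{\kappa n}R}\Big)\lesssim\sqrt{\frac\kappa{\log d}} .$$
Some pair $(i,j)$ has $P_{ij}(\mathcal E_{ij})\le\bar p$, which proves the theorem. ∎
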